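\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]

\title{Two Totals per Group Identify a Nonparametric Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $m$ arbitrary probability measures is identifiable when the observations come in groups of $2m-1$ from a common component, and smaller groups do not suffice. We ask how much of a group has to be recorded. Each group is split into pools, and only the total of each pool is seen. We show that, for every $m$, two totals per group identify every mixture of $m$ distributions on $[0,\infty)^d$, provided the ratio of the two pool sizes avoids a finite set that depends only on $m$. Nothing else is assumed about the components. With pools of equal size, $2m-1$ totals are needed. For components on $\R^d$ with tails bounded by a multiple of $\exp(-c|x|^\alpha)$, the least number of totals is one if $\alpha>1$, two if $\alpha=1$, and of order $\log m$ if $\alpha<1$. The logarithmic bound holds without any tail assumption. As an application, two increments determine every finite mixture of subordinators if and only if their lengths have irrational ratio. The main tool is a linear independence theorem for functions of the form $g(s)g(t)^\kappa$, which we prove by the method of the Ax--Schanuel theorem. We also give consistent estimators, and a polynomial rate for estimating the moments of bounded components from two totals.
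\end{abstract}

\section{Introduction}

A finite mixture is a probability measure $\sP=\sum_{i=1}^m w_i\delta_{\mu_i}$ whose atoms $\mu_i$ are themselves probability measures. One draw from a randomly selected component has law $\sum_i w_i\mu_i$, and this law says little about $\sP$ unless the components are confined to a special family. Vandermeulen and Scott \cite{VS} removed all such restrictions by changing the sampling scheme. Suppose the data come in groups $X_1,\ldots,X_n$ drawn independently from one randomly selected component. They proved that $n=2m-1$ identifies every mixture with $m$ components and that no smaller $n$ does.

The record kept for each group therefore grows linearly with $m$. Often the members of a group are never measured individually: specimens are pooled before an assay, records are aggregated before release, and a cumulative process is read at only a few times. What remains of the group is a few sums. For categorical data, adding the indicator vectors of a group loses nothing, and this is how \cite{VS} treats multinomial mixtures. Adding real numbers loses a great deal. It is not clear that a bounded number of sums can identify mixtures with arbitrarily many arbitrary components.

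We show that two sums can. For each $m$ and all sufficiently large $n$, the joint law of
\[
X_1 \quad\text{and}\quad X_2+\cdots+X_n
\]
identifies every mixture of $m$ distributions on $[0,\infty)^d$. The same is true for distributions on $\R^d$ that are determined by their moments. No linear independence, separation or genericity is required. The sums must have different lengths: with equal lengths, $2m-1$ of them are needed, however long they are. We also find where the answer stops being two. One sum suffices when the tails are lighter than exponential, and the number of sums needed is of order $\log m$ when the tails are stretched exponential or unrestricted.

Section \ref{sec:previous} reviews related work, Section \ref{sec:setup} defines the model, and Section \ref{sec:main} states the results. Section \ref{sec:tools} proves the linear independence theorem behind the case of two sums, and Section \ref{sec:proofs} proves the main results. Section \ref{sec:levy} applies them to infinitely divisible laws and L\'evy processes. Section \ref{sec:estimation} treats estimation, and Section \ref{sec:discussion} describes what is left open.

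\section{Previous Work}\label{sec:previous}

Classical identifiability theorems concern parametric families \cite{Teicher63,YS}. Convolution powers appear in \cite{Teicher61,Klonecki}, where there is one base distribution and the mixing is over the exponent. Here the exponents are known and the mixing is over the base distribution. The recovery of a single nonparametric distribution from sums is studied in \cite{LW,Meister}.

Nonparametric results for mixtures mostly use conditionally independent observations. Two such observations do not in general identify even two components \cite{HZ}. Three suffice when the components are linearly independent \cite{AMR}. For grouped samples with arbitrary components the sharp number is $2m-1$ \cite{RSS,VS}. It falls to $\lceil(2m-1)/(k-1)\rceil$ when every $k$ components are linearly independent \cite{VSa}, and to two under joint irreducibility, a condition stronger than linear independence \cite{VS,RVS}. Luo and Xiao \cite{LX} record three order statistics per group, or two and an instrument, and assume a rank condition. Thus each of these results either restricts the linear relations among the components or records a number of values that grows linearly with $m$. Our theorems do neither.

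The proofs draw on three other areas. Linear relations among $n$th powers of entire functions and polynomials are studied in \cite{Green,NS,Reznick}, and our theorem on one total is a short deduction from a theorem of Green \cite{Green}. The theorem on two totals uses the method of Ax \cite{Ax}. Ax's theorem was applied to generic powers by Zilber \cite{Zilber}, and uniform versions of it are obtained by model theory in \cite{Kirby}. To our knowledge the independence statements in Theorems \ref{thm:irrational} and \ref{thm:rational} are new. The logarithmic upper bounds use a familiar halving argument for isolating one point of a finite set, as in \cite{WY,MW}.

\section{Problem Setup}\label{sec:setup}

All components are Borel probability measures on $\R^d$. A \emph{mixture of order $m$} is a measure $\sP=\sum_{i=1}^m w_i\delta_{\mu_i}$ with distinct components $\mu_i$ and positive weights that sum to one. We write $\mu^{*k}$ for the $k$-fold convolution of $\mu$.

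A \emph{design with $r$ pools} is a vector $\bn=(n_1,\ldots,n_r)$ of positive integers, and its \emph{group size} is $|\bn|=n_1+\cdots+n_r$. We draw $\mu\sim\sP$, draw $|\bn|$ independent observations from $\mu$, split them into pools of sizes $n_1,\ldots,n_r$, and record the total of each pool. The record has law
\[
V_\bn(\sP)=\sum_{i=1}^m w_i\,\mu_i^{*n_1}\times\cdots\times\mu_i^{*n_r}.
\]
The model of \cite{VS} is the design $(1,\ldots,1)$, and the next definition extends theirs.

\begin{defin}
A mixture $\sP$ is \emph{$\bn$-identifiable} if the only mixture $\sP'$ of the same or smaller order with $V_\bn(\sP')=V_\bn(\sP)$ is $\sP$ itself.
\end{defin}

The competing mixture $\sP'$ is unrestricted. Every hypothesis below concerns $\sP$ alone.

\begin{defin}
A mixture is \emph{regular} if all of its components are supported on $[0,\infty)^d$, or if all of its components have finite moments of every order and are determined by them. It is \emph{light} if each component $\mu$ satisfies $\int e^{c|x|}\,d\mu<\infty$ for every $c>0$.
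\end{defin}

For $\alpha>0$ let $\mathcal T_\alpha$ be the set of $\mu$ such that $\int\exp(c|x|^\alpha)\,d\mu<\infty$ for some $c>0$. Mixtures from $\mathcal T_1$ are regular, and mixtures from $\mathcal T_\alpha$ with $\alpha>1$ are light.

Suppose that $\sP\ne\sP'$ have order at most $m$. Then $\sP-\sP'=\sum_{i=1}^N a_i\delta_{\gamma_i}$, where $2\le N\le 2m$, the $\gamma_i$ are distinct, and the $a_i$ are nonzero and sum to zero. The equation $V_\bn(\sP)=V_\bn(\sP')$ becomes
\begin{equation}\label{eq:relation}
\sum_{i=1}^N a_i\,\gamma_i^{*n_1}\times\cdots\times\gamma_i^{*n_r}=0.
\end{equation}
Each of our identifiability proofs rules out such a relation.

\section{Main Results}\label{sec:main}

Our principal result is that two totals suffice, whatever the number of components.

\begin{thm}\label{thm:two}
For every $m$ there is a finite set $E_{2m}\subset\Q$, computable from $m$, such that every regular mixture of order at most $m$ is $(p,q)$-identifiable whenever $q/p\notin E_{2m}$. In particular, there is an $n_0(m)$ such that all these mixtures are $(1,n-1)$-identifiable for every $n\ge n_0(m)$.
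\end{thm}

The set $E_{2m}$ depends neither on the components nor on $d$. The next theorem shows that some ratios have to be excluded.

\begin{thm}\label{thm:notwo}
Suppose that $|\bn|/\gcd(n_1,\ldots,n_r)\le 2m-2$, and let $c>0$. There is a mixture of order $m$ that is not $\bn$-identifiable, whose components are supported on $[0,\infty)^d$ and satisfy $\int e^{c|x|}\,d\mu<\infty$.
\end{thm}

So for $m\ge2$ one total never identifies all regular mixtures, and neither do $2m-2$ totals of pools of equal size. The situation changes when all exponential moments are finite.

\begin{thm}\label{thm:one}
Every light mixture of order at most $m$ is $(n)$-identifiable for all $n\ge(2m-1)^2$.
\end{thm}

\begin{thm}\label{thm:noone}
For $m\ge3$ there is a mixture of $m$ finitely supported measures that is not $(4m-7)$-identifiable.
\end{thm}

With no assumption at all, a logarithmic number of totals is sufficient and necessary.

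\begin{thm}\label{thm:log}
For every $m$ there is an explicit design $\bn$ with $4\lfloor\log_2 2m\rfloor$ pools and $|\bn|<8m^2$ such that every mixture of order at most $m$ is $\bn$-identifiable.
\end{thm}

\begin{thm}\label{thm:nolog}
Let $0<\alpha<1$ and let $\bn$ have fewer than $\log_2 2m$ pools. There is a mixture of order $m$ with components in $\mathcal T_\alpha$ that is not $\bn$-identifiable.
\end{thm}

These theorems combine into the following classification.

\begin{cor}
Let $m\ge2$. For a class $\mathcal C$ of probability measures, let $r(m,\mathcal C)$ be the least number of pools in a design that identifies every mixture of at most $m$ members of $\mathcal C$. Then
\begin{center}
\begin{tabular}{l|l}
$\mathcal C$ & $r(m,\mathcal C)$\\ \hline
$\mathcal T_\alpha$ with $\alpha>1$ & $1$\\
$\mathcal T_1$, or all probability measures on $[0,\infty)^d$ & $2$\\
$\mathcal T_\alpha$ with $\alpha<1$, or all probability measures on $\R^d$ & between $\log_2 2m$ and $4\log_2 2m$.
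\end{tabular}
\end{center}
\end{cor}

If the design may vary from group to group, independently of the component, then the unrestricted problem has an exact answer. The optimal group size $2m-1$ of \cite{VS} is retained.

\begin{thm}\label{thm:variable}
Let $m\ge2$ and $L=\lfloor\log_2 2m\rfloor$. Two mixtures of order at most $m$ are equal if they have the same $V_\bn$ for all designs with at most $L$ pools and $|\bn|\le2m-1$. There are two different mixtures of order at most $m$ that have the same $V_\bn$ for all designs with at most $L-1$ pools, of any group size.
\end{thm}

\section{Tensor Products of Differential Fields}\label{sec:tools}

For two pools, taking Laplace transforms in \eqref{eq:relation} gives an equation
\[
\sum_{i=1}^N a_i\,u_i(s)\,u_i(t)^\kappa=0,\qquad \kappa=q/p .
\]
It says that the curves $(u_i)_i$ and $(a_iu_i^\kappa)_i$ lie in orthogonal subspaces of $\R^N$. This puts $N$ conditions on the $N-1$ ratios $u_i/u_1$, so one expects the ratios to be constant. For special values such as $\kappa=1$ the conditions can coincide. In this section we prove that for each $N$ only finitely many values are special, and that all of them are rational.

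\subsection{Overview of Differentials}

All fields have characteristic zero. For fields $C\subset K$, let $\Omega_{K/C}$ be the $K$-vector space of K\"ahler differentials. It is spanned by symbols $\dd f$ with $f\in K$, subject to additivity, the Leibniz rule and $\dd C=0$. Its linear functionals are the derivations $\delta:K\to K$ that vanish on $C$, through the pairing $(\dd f)(\delta)=\delta f$. If $C\subset C'\subset K$, then $\Omega_{K/C'}$ is the quotient of $\Omega_{K/C}$ by the span of $\dd C'$.

The \emph{constants} of a set of derivations of $K$ are the elements that all of them annihilate. The constants form a subfield $C$ that is algebraically closed in $K$. Hence $K/C$ is a regular extension and $K\otimes_CK$ is an integral domain.

The following lemma is the core of the argument in \cite{Ax}. Its proof is recalled in the appendix.

\begin{lem}[Ax]\label{lem:ax}
Let $\Delta$ be a set of derivations of $K$ with constants $C'$. Let $f_1,\ldots,f_s\in K^*$, and suppose that $\prod_jf_j^{e_j}\notin C'$ for every nonzero $e\in\mathbb Z^s$. Let $c^1,\ldots,c^k\in(C')^s$ be linearly independent, and put $\omega_l=\sum_jc^l_j\,\dd f_j/f_j\in\Omega_{K/C'}$. If $\omega_l(\delta)=0$ for all $l$ and all $\delta\in\Delta$, then $\omega_1,\ldots,\omega_k$ are linearly independent over $K$.
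\end{lem}

\subsection{Irrational Powers}

Let $K$ be a field with a derivation $\partial$ and constants $C$, and let $\kappa\in C$.

\begin{defin}
A \emph{$\kappa$-family} is a finite list of pairs $(u_i,v_i)\in K^*\times K^*$ such that $\partial v_i/v_i=\kappa\,\partial u_i/u_i$ for every $i$ and the elements $\partial u_i/u_i$ are distinct.
\end{defin}

The example to keep in mind is $v_i=u_i^\kappa$ for pairwise non-proportional positive analytic functions $u_i$.

\begin{thm}\label{thm:irrational}
If $\kappa\notin\Q$, then for every $\kappa$-family the tensors $u_i\otimes v_i\in K\otimes_CK$ are linearly independent over $C$.
\end{thm}

We assume $\kappa\notin\Q$ for the rest of this subsection, and begin with some notation. Write $\Omega=\Omega_{K/C}$, and let $\Lambda\subset K$ be the $\Q$-span of all logarithmic derivatives $\partial f/f$. Each $\ell\in\Lambda$ has the form $e^{-1}\partial f/f$ with $e$ a positive integer, and we set
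\[
\lambda(\ell)=e^{-1}\,\dd f/f .
\]
Since $\partial f/f$ determines $f$ up to a constant factor, $\lambda$ is a well defined $\Q$-linear map. Extend it to a $K$-linear map $\lambda:K\otimes_\Q\Lambda\to\Omega$. Let $\pi:C\otimes_\Q\Lambda\to K$ be multiplication, so that $\lambda(\eta)(\partial)=\pi(\eta)$. Finitely many elements of $C\otimes_\Q\Lambda$ can be expanded in logarithmic derivatives that are independent over $\Q$. Lemma \ref{lem:ax} with $\Delta=\{\partial\}$ therefore says that
\begin{equation}\label{eq:ax}
\text{$\lambda$ maps $C$-independent elements of $\ker\pi$ to $K$-independent elements of $\Omega$.}
\end{equation}

Call a finite-dimensional $\Q$-subspace $M\subset\Lambda$ \emph{admissible} if $\kappa M\subset\Lambda$. Subspaces of admissible spaces are admissible. For such an $M$, put $M_C=C\otimes_\Q M$ and define the $C$-linear map
\[
T:M_C\to C\otimes_\Q\Lambda,\qquad T(c\otimes\ell)=c\otimes\kappa\ell-\kappa c\otimes\ell .
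\]
The image of $T$ lies in $\ker\pi$, where \eqref{eq:ax} applies. Denote the kernel of $T$ by $\Theta(M)$. The next two lemmas control this kernel, which can be nonzero only when $\kappa$ is algebraic.

\begin{lem}\label{lem:count}
If $M$ is admissible, then $\dim_C\Theta(M)\le\dim_C(M_C\cap\ker\pi)$.
\end{lem}

\begin{proof}
Let $M_0$ be the largest subspace of $M$ with $\kappa M_0\subset M_0$. Write $\eta\in\Theta(M)$ as $\sum_lc_l\otimes\ell_l$ with the $c_l$ independent over $\Q$. Then $\sum_lc_l\otimes\kappa\ell_l=\sum_l\kappa c_l\otimes\ell_l$. Applying $\Q$-linear functionals on $C$ dual to the $c_l$ shows that the span of the $\ell_l$ is stable under multiplication by $\kappa$. Thus $\Theta(M)=\Theta(M_0)$, and we are done if $M_0=0$.

Otherwise $\kappa$ is an eigenvalue of a rational matrix, so it is algebraic of some degree $e\ge2$. Then $M_0$ is a vector space over $\Q(\kappa)$, say of dimension $h$. The characteristic polynomial of multiplication by $\kappa$ on $M_0$ is the $h$th power of the minimal polynomial of $\kappa$. The eigenspace $\Theta(M_0)$ therefore has dimension at most $h$. On the other hand, $(M_0)_C$ has dimension $eh$, and its image under $\pi$ is spanned over $C$ by a $\Q(\kappa)$-basis of $M_0$. So the kernel of $\pi$ on $(M_0)_C$ has dimension at least $eh-h\ge h$.
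\end{proof}

\begin{lem}\label{lem:theta}
If $M$ is admissible, then $\lambda$ is injective on $K\otimes_C\Theta(M)$.
\end{lem}

\begin{proof}
Let $U\subset\Omega$ be the $K$-span of $\lambda(\Theta(M))$. We must show that $\dim_KU\ge\dim_C\Theta(M)$. Let $\Delta$ be the set of derivations of $K$ over $C$ that annihilate $U$. A subspace is the intersection of the kernels of the functionals that vanish on it, so the field of constants of $\Delta$ is
\[
C'=\{f\in K:\dd f\in U\}.
\]
Let $U'\subset U$ be the $K$-span of $\dd C'$, so that $\Omega_{K/C'}=\Omega/U'$. Let $M'=\{\ell\in M:\lambda(\ell)\in U\}$. An element $e^{-1}\partial f/f$ of $M$ lies in $M'$ exactly when $f\in C'$. In particular $\lambda(M')\subset U'$, and \eqref{eq:ax} and Lemma \ref{lem:count} give
\begin{equation}\label{eq:first}
\dim_KU'\ge\dim_C(M'_C\cap\ker\pi)\ge\dim_C\Theta(M').
\end{equation}

Choose $f_1,\ldots,f_s$ whose logarithmic derivatives form a basis of a complement of $M'$ in $M$. No nontrivial monomial in the $f_j$ lies in $C'$. For $\eta\in\Theta(M)$, the image of $\lambda(\eta)$ in $\Omega/U'$ is $\sum_jc_j\,\dd f_j/f_j$, where $c\in C^s$ is the coordinate vector of $\eta$ modulo $M'_C$. This form is annihilated by $\Delta$. The map $\eta\mapsto c$ has kernel $\Theta(M')$, and vectors in $C^s$ that are independent over $C$ remain independent over $C'$. Lemma \ref{lem:ax} now gives
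\begin{equation}\label{eq:second}
\dim_KU/U'\ge\dim_C\Theta(M)-\dim_C\Theta(M').
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irrational}]
Let $\ell_1,\ldots,\ell_\rho$ be a $\mathbb Z$-basis of the additive group generated by the $\partial u_i/u_i$. Taking the same monomials in the $u_i$ and in the $v_i$, we obtain $x_j,y_j\in K^*$ with
\[
\partial x_j/x_j=\ell_j,\qquad \partial y_j/y_j=\kappa\ell_j .
\]
If $\partial u_i/u_i=\sum_je_{ij}\ell_j$, then $u_i$ and $v_i$ are nonzero constant multiples of $\prod_jx_j^{e_{ij}}$ and $\prod_jy_j^{e_{ij}}$. The exponent vectors are distinct. So the tensors $u_i\otimes v_i$ are nonzero multiples of distinct Laurent monomials in $z_j=x_j\otimes y_j$. It suffices to show that $z_1,\ldots,z_\rho$ are algebraically independent over $C$.

We first claim that the pairs $(\dd x_j/x_j,\ \dd y_j/y_j)\in\Omega\oplus\Omega$ are independent over $K$. Suppose that $\xi_j\in K$ satisfy
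\[
\sum_j\xi_j\,\dd x_j/x_j=0=\sum_j\xi_j\,\dd y_j/y_j .
\]
The $\Q$-span $M$ of the $\ell_j$ is admissible. Put $\xi=\sum_j\xi_j\otimes\ell_j\in K\otimes_\Q M$ and extend $T$ linearly over $K$. Then $\lambda(\xi)=0$ and
\[
\lambda(T\xi)=\sum_j\xi_j\left(\dd y_j/y_j-\kappa\,\dd x_j/x_j\right)=0 .
\]
By \eqref{eq:ax}, $\lambda$ is injective on $K\otimes_CT(M_C)$. Hence $T\xi=0$, that is, $\xi\in K\otimes_C\Theta(M)$. Lemma \ref{lem:theta} gives $\xi=0$, which proves the claim.

By the claim and duality, there are derivations $\delta_l,\delta'_l$ of $K$ over $C$, for $1\le l\le\rho$, such that the matrix $(\delta_lx_j/x_j+\delta'_ly_j/y_j)_{l,j}$ is the identity. The derivations $D_l=\delta_l\otimes1+1\otimes\delta'_l$ of $K\otimes_CK$ satisfy $D_lz_j=A_{lj}z_j$, where
\[
A_{lj}=\frac{\delta_lx_j}{x_j}\otimes1+1\otimes\frac{\delta'_ly_j}{y_j}.
\]
The multiplication homomorphism $K\otimes_CK\to K$ sends $\det A$ to $1$, so $\det A\ne0$.

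Suppose that $F$ is a nonzero polynomial over $C$, of least degree, with $F(z)=0$. Write $F_j$ for its partial derivatives. Applying $D_l$ gives $\sum_jA_{lj}z_jF_j(z)=0$ for every $l$. Since $K\otimes_CK$ is a domain, $F_j(z)=0$ for every $j$. By minimality all the $F_j$ are zero polynomials. Then $F$ is a nonzero constant, which is impossible.
\end{proof}

\subsection{Rational Powers}

Pool sizes are integers, so we need a version for rational $\kappa$. We use Seidenberg's elimination theorem \cite{Seidenberg}, which says the following. Consider a finite system of differential polynomial equations and inequations over $\Q$, in some unknowns and a parameter $\kappa$. One can compute a Boolean combination of differential polynomial equations over $\Q$ in $\kappa$ alone that holds for an element of a differential field exactly when the system is solvable in some differential extension field.

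\begin{thm}\label{thm:rational}
For every $N$ there is a finite set $E_N\subset\Q$, computable from $N$, with the following property. In every differential field, for every constant $\kappa\notin E_N$ and every $\kappa$-family of at most $N$ pairs, the tensors $u_i\otimes v_i$ are linearly independent over the constants.
\end{thm}

\begin{proof}
For constants $a_i$, the relation $\sum_ia_iu_i\otimes v_i=0$ holds if and only if there are constants $P_{ij}$ with
\begin{equation}\label{eq:system}
u_i=\sum_jP_{ij}u_j\quad\text{for all }i,\qquad \sum_ia_iP_{ij}v_i=0\quad\text{for all }j .
\end{equation}
Indeed, \eqref{eq:system} gives $\sum_ia_iu_i\otimes v_i=\sum_ju_j\otimes\sum_ia_iP_{ij}v_i=0$. For the converse, let $P$ express the $u_i$ in terms of a maximal independent subset of them.

Fix a number of pairs $N'\le N$. Adjoin to \eqref{eq:system} the equations
\[
\partial\kappa=\partial a_i=\partial P_{ij}=0,\qquad u_i\,\partial v_i=\kappa\,v_i\,\partial u_i,
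\]
and the inequations $a_1\ne0$, $u_iv_i\ne0$, and $u_i\,\partial u_j\ne u_j\,\partial u_i$ for $i\ne j$. Up to relabeling, the solutions are the $\kappa$-families of $N'$ pairs with dependent tensors. Eliminate everything except $\kappa$. For constant $\kappa$ the result is a Boolean combination of ordinary polynomial equations over $\Q$. Its truth value is the same at all $\kappa$ that are not roots of the nonzero polynomials occurring in it. By Theorem \ref{thm:irrational} it is false at every irrational constant. So it holds only on a finite, computable set of rationals. Take the union of these sets over $N'\le N$.
\end{proof}

\section{Proofs of Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Take $E_{2m}$ from Theorem \ref{thm:rational}, and let $q/p\notin E_{2m}$. Suppose that a regular $\sP$ has a competitor $\sP'\ne\sP$, so that \eqref{eq:relation} holds with $\bn=(p,q)$. If $\nu$ is a component of $\sP'$ with weight $b$, then
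\begin{equation}\label{eq:dominate}
b\,\nu^{*p}\le\sum_iw_i\,\mu_i^{*p}.
\end{equation}
We attach a transform $g_i$ to each $\gamma_i$.

\emph{Case 1: the components of $\sP$ are supported on $[0,\infty)^d$.} If $\nu$ made some coordinate negative with positive probability, then so would $\nu^{*p}$. By \eqref{eq:dominate}, every $\gamma_i$ is therefore supported on $[0,\infty)^d$. The Laplace transforms of the $\gamma_i$ are distinct analytic functions on $(0,\infty)^d$, so they take distinct values at some point $\zeta$. Put $g_i(t)=\int e^{-t\langle\zeta,x\rangle}\,d\gamma_i(x)$ for $t>0$. These are distinct positive functions with $g_i(0+)=1$. Let $K$ be the fraction field of the ring of real analytic functions on $(0,\infty)$.

\emph{Case 2: the components of $\sP$ are determined by their moments.} By \eqref{eq:dominate} and Fubini's theorem, every $\gamma_i$ has finite moments of every order. Define the formal power series
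\[
g_i(t)=\sum_{k\ge0}\frac{t^k}{k!}\int\langle\zeta,x\rangle^k\,d\gamma_i(x).
\]
Choose $\zeta$ outside finitely many algebraic hypersurfaces, so that $g_i=g_j$ only if $\gamma_i$ and $\gamma_j$ have the same moments. Let $K=\R((t))$.

In both cases $K$ has the derivation $d/dt$, with constants $\R$, and \eqref{eq:relation} gives
\[
\sum_ia_i\,g_i(s)^p\,g_i(t)^q=0 .
\]
Expanding the $g_i^p$ in a basis of their span shows that $\sum_ia_i\,g_i^p\otimes g_i^q=0$ in $K\otimes_\R K$. Merge the terms with equal $g_i$. Distinct transforms are not proportional, because they equal $1$ at the origin. Hence the remaining pairs $(g_i^p,g_i^q)$ form a $(q/p)$-family, and by Theorem \ref{thm:rational} every merged coefficient is zero.

It follows that $g_i=g_j$ for some $i\ne j$ with $a_i>0$. This is impossible in Case 1. In Case 2, $\gamma_i$ is a component of $\sP$ with the same moments as a different measure $\gamma_j$, which is also impossible.
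\end{proof}

All of our counterexamples are constructed on $\R$. For $d>1$ they are placed on the first coordinate axis. Two of them use the following lemma, which is proved in the appendix.

\begin{lem}\label{lem:alternate}
Let $0<\theta_1<\cdots<\theta_{2m}$, and let $I$ be a set of at most $2m-1$ nonnegative integers that contains $0$. There are $b_i>0$ such that $\sum_{i\text{ odd}}b_i=\sum_{i\text{ even}}b_i=1$ and
\[
\sum_{i\text{ odd}}b_i\theta_i^{e}=\sum_{i\text{ even}}b_i\theta_i^{e}\qquad\text{for all }e\in I .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:notwo}]
Write $\bn=h\cdot(k_1,\ldots,k_r)$ with $h=\gcd(n_1,\ldots,n_r)$, and fix $0<\varrho<e^{-c}$. We use the classical fact that a geometric law convolved with a suitable Bernoulli law is infinitely divisible. For $0<\beta<\varrho$, let $\mu_\beta$ be the compound Poisson law whose L\'evy measure puts the positive mass
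\[
\frac{\varrho^j-(-\beta)^j}{hj}
\]
at each integer $j\ge1$. Since $\varrho e^c<1$, we have $\int e^{cx}\,d\mu_\beta<\infty$. Summing the logarithmic series shows that $\mu_\beta^{*h}$ has probability generating function
\[
\frac{1-\varrho}{1-\varrho z}\cdot\frac{1+\beta z}{1+\beta}
=\frac{1-\varrho}{1-\varrho z}\,(1-\theta+\theta z),\qquad\theta=\frac{\beta}{1+\beta}.
\]
The joint generating function of the $r$ totals is thus a polynomial in $\theta$ of degree at most $\sum_bk_b\le2m-2$. Choose $2m$ values of $\beta$ and apply Lemma \ref{lem:alternate} with $I=\{0,\ldots,2m-2\}$. The odd and the even indices give different mixtures of order $m$ with the same $V_\bn$.
\end{proof}

For one total we need the following theorem of Green \cite[p.~71]{Green}, in the form quoted in \cite{Reznick}.

\begin{lem}[Green]\label{lem:green}
Let $f_1,\ldots,f_N$ be nonzero entire functions on $\mathbb C^d$, no two of them proportional. If $\sum_if_i^n=0$, then $n\le(N-1)^2-1$.
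\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Suppose that \eqref{eq:relation} holds with $\bn=(n)$. By \eqref{eq:dominate} with $p=n$, each function $g_i(z)=\int e^{\langle z,x\rangle}\,d\gamma_i(x)$ is finite on $\R^d$, and hence entire on $\mathbb C^d$. The $g_i$ are distinct and equal $1$ at the origin, so no two are proportional. We have $\sum_i(a_i^{1/n}g_i)^n=0$ for any choice of complex roots $a_i^{1/n}$. Since $N\le2m$, Lemma \ref{lem:green} gives $n<(2m-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noone}]
We use a real variant of an identity of Molluzzo; see \cite{Reznick}. Let $h=2m-4$ and $n=2h+1=4m-7$. Then
\[
(1+x)^n+(1-x)^n-2^{-h}\bigl[(1+2x)^n+(1-2x)^n\bigr]
=2\sum_{j\text{ even}}\binom nj\bigl(1-2^{j-h}\bigr)x^j .
\]
The right side has $m-2$ positive and $m-2$ negative coefficients. Substitute $x=y^n$, so that every monomial becomes an $n$th power. We obtain $\sum_{i=1}^{2m}a_if_i(y)^n=0$, with $m$ positive and $m$ negative $a_i$. The $f_i$ are $1\pm y^n$, $1\pm2y^n$ and distinct powers of $y$. They are pairwise non-proportional and positive at $y=1/2$.

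Let $D$ be their largest degree, and put
\[
G_i(z)=(1+z)^D f_i\Bigl(\frac12+\frac{\varepsilon z}{1+z}\Bigr).
\]
These polynomials have degree at most $D$ and tend to $f_i(1/2)(1+z)^D$ as $\varepsilon\to0$. For small $\varepsilon>0$ they have positive coefficients and are pairwise non-proportional. So the $G_i/G_i(1)$ are distinct probability generating functions, and
\[
\sum_ia_iG_i(1)^n\,\bigl(G_i/G_i(1)\bigr)^n=0 .
\]
Setting $z=1$ shows that the positive and the negative terms have the same total weight. Dividing by this weight gives the two mixtures.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Let $L=\lfloor\log_22m\rfloor$. Take one \emph{binary} pool of each size $2^0,\ldots,2^{2L-1}$ and two \emph{ternary} pools of each size $3^0,\ldots,3^{L-1}$. There are $4L$ pools, and the group size is $4^L+3^L-2<8m^2$.

Suppose that \eqref{eq:relation} holds. Let $\varphi_i$ be the characteristic function of $\gamma_i$, and let $S_0=\{1,\ldots,N\}$. For a set $B$ of pools, let $\mathcal A(B)$ be the complex span of the functions
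\[
i\mapsto\prod_{b\in B}\varphi_i(t_b)^{n_b},\qquad t_b\in\R^d,
\]
on $S_0$. Setting $t_b=0$ removes a factor, so $\mathcal A(B)$ increases with $B$. If $B$ and $B'$ are disjoint, then $\mathcal A(B)\mathcal A(B')\subset\mathcal A(B\cup B')$. By \eqref{eq:relation}, $\sum_ia_i\psi(i)=0$ for every $B$ and every $\psi\in\mathcal A(B)$.

We will construct sets $S_0\supset S_1\supset\cdots\supset S_l$ with $|S_l|=1$, disjoint sets of pools $B_1,\ldots,B_l$, and functions $\psi_k\in\mathcal A(B_k)$ that equal $1$ on $S_k$ and $0$ on $S_{k-1}\setminus S_k$. Then $\psi_1\cdots\psi_l$ is the indicator of a single index $i$. This forces $a_i=0$, a contradiction.

Suppose that $|S_{k-1}|\ge2$. Choose $t$ such that $z_i=\varphi_i(t)$ is not constant on $S_{k-1}$. Let $2^e$ and $3^{e'}$ be the smallest unused binary and ternary sizes. They are coprime, so at least one of $z^{2^e}$ and $z^{3^{e'}}$ is not constant on $S_{k-1}$. Call it $y$, and let $c_k\ge2$ be the number of its values on $S_{k-1}$. Put $h_k=\lfloor\log_2c_k\rfloor$, so that
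\[
c_k\le2^{h_k+1}-1\le3^{h_k}\le4^{h_k}.
\]
Let $B_k$ consist of the $2h_k$ smallest unused pools of the chosen kind. Binary or ternary expansion of the exponent shows that $1,y,\ldots,y^{c_k-1}\in\mathcal A(B_k)$. Let $S_k$ be a smallest nonempty level set of $y$ in $S_{k-1}$. Lagrange interpolation in $y$ provides $\psi_k$.

Since $1\le|S_k|\le|S_{k-1}|/c_k$, we have $c_1\cdots c_k\le2m$ at every stage. Hence $h_1+\cdots+h_k\le L$, and the supply of pools is never exceeded.
\end{proof}

The remaining lower bounds use a construction that goes back to Ingham \cite{Ingham}. A proof is in the appendix.

\begin{lem}\label{lem:band}
For $0<\alpha<1$ there is a probability density $f$ on $\R$ whose law is in $\mathcal T_\alpha$ and whose characteristic function $\varphi$ vanishes outside $(-1,1)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:nolog}]
Take $f$ from Lemma \ref{lem:band}. For $0<\theta<1$, the function $f(x)(1+\theta\cos3x)$ is a probability density with law in $\mathcal T_\alpha$. Its characteristic function is $\varphi+\theta\chi$, where $\chi(t)=\frac12[\varphi(t-3)+\varphi(t+3)]$. Since $\varphi\chi=0$, the $r$ totals have joint characteristic function
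\[
\prod_{b=1}^r\bigl(\varphi(t_b)^{n_b}+\theta^{n_b}\chi(t_b)^{n_b}\bigr).
\]
The exponents of $\theta$ that occur are subset sums of $\bn$, and there are at most $2^r\le2m-1$ of these. Apply Lemma \ref{lem:alternate} to this set of exponents.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variable}]
Suppose that \eqref{eq:relation} holds for all the designs in the first statement. Construct $S_0\supset\cdots\supset S_l$ as in the proof of Theorem \ref{thm:log}, but take $y_i=\varphi_i(t_k)$ at step $k$. The indicator of $S_l$ is then a linear combination of the functions $i\mapsto\prod_k\varphi_i(t_k)^{e_k}$ with $0\le e_k\le c_k-1$. Since $c_k\ge2$ and $c_1\cdots c_l\le2m$, we have $l\le L$ and
\[
\sum_ke_k\le\sum_k(c_k-1)\le c_1\cdots c_l-1\le2m-1 .
\]
So the vector $(a_i)$ annihilates each of these functions. For the constant function this holds because $\sum_ia_i=0$. Hence some $a_i$ is zero, a contradiction.

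For the second statement, take $f$ from Lemma \ref{lem:band} and consider the densities
\[
f(x)\Bigl(1+\frac1L\sum_{j=1}^L\epsilon_j\cos3jx\Bigr),\qquad\epsilon\in\{0,1\}^L .
\]
At any fixed frequency, the characteristic function depends on at most one coordinate of $\epsilon$. A product of powers of at most $L-1$ of its values is therefore independent of some coordinate. Such a product has the same average over the vectors $\epsilon$ with even sum as over those with odd sum. The two uniform mixtures over these sets have order $2^{L-1}\le m$ and have the required property.
\end{proof}

\section{Determinedness of Mixtures of Infinitely Divisible Distributions}\label{sec:levy}

If $\mu$ is infinitely divisible, then $\mu^{*\tau}$ is defined for every $\tau>0$, and designs may have positive real entries. The measure $V_{(\sigma,\tau)}(\sP)$ is the law of two successive increments, of lengths $\sigma$ and $\tau$, of a L\'evy process selected according to $\sP$. Adapting the terminology of \cite{VS}, we say that a design \emph{determines} $\sP$ if no other finite mixture of infinitely divisible laws, of any order, gives the same law.

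The first result needs no grouping. It places the Gaussian and Poisson cases of the classical theory \cite{Teicher63,YS} inside one infinite-dimensional family. It can also be read off from Borel's classical theorem on sums of entire functions without zeros.

\begin{cor}
Every light mixture of infinitely divisible laws is determined by the single measure $\sum_iw_i\mu_i$.
\end{cor}

\begin{proof}
A competing mixture is light by \eqref{eq:dominate} with $p=1$. Let $m$ be the larger of the two orders, and put $n=(2m-1)^2$. Replace every component $\mu$ of both mixtures by $\mu^{*1/n}$. This preserves the orders and lightness, and the new mixtures have the same $V_{(n)}$. Apply Theorem \ref{thm:one} to one of them that has order $m$.
\end{proof}

The second result covers all finite mixtures of subordinators, and all finite mixtures of L\'evy processes with exponential tails.

\begin{thm}\label{thm:levy}
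Let $\sigma,\tau>0$. The design $(\sigma,\tau)$ determines every regular mixture of infinitely divisible laws if and only if $\tau/\sigma$ is irrational.
\end{thm}

\begin{proof}
Suppose that $\tau/\sigma$ is irrational. For a L\'evy process, nonnegativity of a coordinate and finiteness of a moment each hold at every positive time if they hold at one \cite[Theorems 24.11 and 25.3]{Sato}. So \eqref{eq:dominate} with $p=\sigma$ again allows us to define the transforms $g_i$ from the proof of Theorem \ref{thm:two}. They are positive analytic functions or power series with constant term $1$. The transforms of $\gamma_i^{*\sigma}$ and $\gamma_i^{*\tau}$ are $g_i^\sigma$ and $g_i^\tau$, which lie in $K$. The rest of that proof applies, with Theorem \ref{thm:irrational} in place of Theorem \ref{thm:rational} and with no bound on $N$.

Conversely, suppose that $(\sigma,\tau)=h\cdot(k_1,k_2)$ with positive integers $k_1,k_2$. The construction in the proof of Theorem \ref{thm:notwo} uses compound Poisson laws and works for any real $h>0$. It gives a counterexample as soon as $2m-2\ge k_1+k_2$.
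\end{proof}

\section{Estimators}\label{sec:estimation}

Suppose that we observe the records of $G$ independent groups.

\subsection{Consistency of Minimum Distance Estimation}

Let $\widehat Q_G$ be the empirical law of the records. Among mixtures of order at most $m$, let $\widehat\sP_G$ minimize, to within $1/G$, the bounded Lipschitz distance between $V_\bn(\widehat\sP_G)$ and $\widehat Q_G$. No tail condition is imposed on the candidates.

\begin{thm}
If $\sP$ has order $m$ and is $\bn$-identifiable, then almost surely, after relabeling, the weights of $\widehat\sP_G$ converge to those of $\sP$ and its components converge weakly to those of $\sP$.
\end{thm}

\begin{proof}
Almost surely $\widehat Q_G\to V_\bn(\sP)$ weakly. Since $\sP$ is a candidate, $V_\bn(\widehat\sP_G)\to V_\bn(\sP)$ on this event. Given any subsequence, pass to a further one along which the weights converge. If a component $\widehat\mu$ has positive limiting weight, then the measures $\widehat\mu^{*n_1}$ are tight. For each coordinate $k$ and each sign,
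\[
\widehat\mu(\pm x_k>R)^{n_1}\le\widehat\mu^{*n_1}(\pm x_k>n_1R),
\]
so the measures $\widehat\mu$ are tight as well. Along a further subsequence these components converge weakly. Convolution and products are weakly continuous, so the limit is a mixture $\sP'$ of order at most $m$ with $V_\bn(\sP')=V_\bn(\sP)$. Identifiability gives $\sP'=\sP$. The subsequence was arbitrary, and the theorem follows.
\end{proof}

\subsection{A Polynomial Rate from Two Totals}

The proof of Theorem \ref{thm:two} uses whole transforms. However, finitely many moments of the two totals already determine any fixed number of moments of the components, together with their weights. For a mixture on $[0,1]$, let $\sP^{(j)}$ be the law of the vector of the first $j$ moments of $\mu\sim\sP$. Let $W_1$ be the Wasserstein distance on $\R^j$.

\begin{thm}\label{thm:rate}
Fix $m$, $j$ and a design $(p,q)$ with $q/p\notin E_{2m}$. There are constants $A,\beta>0$ and an estimator $\widehat\sP^{(j)}$ such that
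\[
\E\,W_1\bigl(\widehat\sP^{(j)},\sP^{(j)}\bigr)\le A\,G^{-\beta}
\]
for every mixture $\sP$ of at most $m$ distributions on $[0,1]$.
\end{thm}

\begin{proof}
For $J\ge j$, let $\mathcal X_J$ be the compact set of parameters $\theta=(w,x)$, where $w$ is a probability vector in $\R^m$ and $x\in[0,1]^{m\times J}$. Put
\[
g_i(t)=1+\sum_{k=1}^Jx_{ik}\frac{t^k}{k!},\qquad
\theta^{(j)}=\sum_iw_i\,\delta_{(x_{i1},\ldots,x_{ij})}.
\]
Let $\Psi_J(\theta)$ list the coefficients of $s^at^b$, for $a,b\le J$, in $\sum_iw_ig_i(s)^pg_i(t)^q$.

We claim that, for some $J$, the equation $\Psi_J(\theta)=\Psi_J(\theta')$ implies $\theta^{(j)}=\theta'^{(j)}$. Otherwise choose a counterexample for every $J$, and pass to a nonprincipal ultrapower ${}^*\R$ of $\R$. We obtain weights in ${}^*\R$ and series $g_i,g_i'\in1+t\,{}^*\R[[t]]$ with
\[
\sum_iw_i\,g_i(s)^pg_i(t)^q=\sum_iw'_i\,g'_i(s)^pg'_i(t)^q .
\]
By Theorem \ref{thm:rational} in the field ${}^*\R((t))$, each series has the same total weight on the two sides. The same is then true for each truncation to degree $j$. This is a first-order statement about finitely many coefficients. By \L o\'s's theorem it holds for one of the chosen counterexamples, which is a contradiction.

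Fix such a $J$. The functions $W_1(\theta^{(j)},\theta'^{(j)})$ and $|\Psi_J(\theta)-\Psi_J(\theta')|$ are continuous and semialgebraic on the compact semialgebraic set $\mathcal X_J^2$, and the first vanishes wherever the second does. The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $A'>0$ and an integer $k\ge1$ with
\[
W_1(\theta^{(j)},\theta'^{(j)})^k\le A'\,|\Psi_J(\theta)-\Psi_J(\theta')| .
\]
At the true parameter $\theta$, the entries of $\Psi_J(\theta)$ are $\E[Y_1^aY_2^b]/(a!\,b!)$, where $Y_1,Y_2$ are the two totals. The totals are bounded, so the vector $\widehat\Psi$ of sample averages satisfies $\E|\widehat\Psi-\Psi_J(\theta)|=O(G^{-1/2})$ uniformly in $\sP$. Let $\widehat\theta$ be a measurable minimizer of $|\Psi_J(\cdot)-\widehat\Psi|$ on $\mathcal X_J$. Then $|\Psi_J(\widehat\theta)-\Psi_J(\theta)|\le2|\widehat\Psi-\Psi_J(\theta)|$. Jensen's inequality gives the theorem with $\widehat\sP^{(j)}=\widehat\theta^{(j)}$ and $\beta=1/(2k)$.
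\end{proof}

\section{Discussion}\label{sec:discussion}

We have found the number of totals that must be recorded, exactly in the first two tail regimes and up to a factor of four in the third. We have not found the least group size at which one or two totals suffice.

\subsection{The Group Size for Two Totals}

The number $n_0(m)$ is computable, but our proof gives no useful bound on it, or on the exponent in Theorem \ref{thm:rate}. By Theorem \ref{thm:notwo}, $E_{2m}$ contains every $q/p$ with $p+q\le2m-2$, and we know of no other positive exceptional ratio. If there is none, then $n_0(m)=2m-1$ for $m\ge2$, and two totals identify regular mixtures at the optimal group size of \cite{VS}.

The equality $n_0(2)=3$ does hold. In a relation $\sum_{i=1}^Na_i\,g_i\otimes g_i^2=0$ with $N\le4$ distinct transforms and nonzero coefficients, the dimensions of the spans of the $g_i$ and of the $g_i^2$ add up to at most $N$. Both are at least two, so both equal two and $N=4$. But the squares of four pairwise non-proportional elements of a two-dimensional space span three dimensions.

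\subsection{The Group Size for One Total}

Theorems \ref{thm:one} and \ref{thm:noone} leave a gap between linear and quadratic growth in $m$. For complex polynomials the quadratic order in Lemma \ref{lem:green} is correct, by Molluzzo's example \cite{NS,Reznick}, but that example relies on non-real roots of unity. The last step in the proof of Theorem \ref{thm:noone} turns relations among powers of real polynomials into pairs of mixtures. A linear bound for light mixtures would therefore require a linear bound in Green's theorem for real polynomials.

\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Lemma \ref{lem:ax}]
Each $\delta\in\Delta$ acts on $\Omega_{K/C'}$ by the Lie derivative, the additive map with $\mathcal L_\delta(f\,\dd g)=\delta f\,\dd g+f\,\dd(\delta g)$. We have $\mathcal L_\delta(\dd f/f)=\dd(\delta f/f)$, and so $\mathcal L_\delta\omega_l=\dd(\omega_l(\delta))=0$.

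Suppose that $\sum_lb_l\omega_l=0$ is a nontrivial relation with as few terms as possible, scaled so that one coefficient is $1$. Applying $\mathcal L_\delta$ gives the shorter relation $\sum_l(\delta b_l)\omega_l=0$. Hence every $b_l$ lies in $C'$. It follows that $\sum_je_j\,\dd f_j/f_j=0$ for the nonzero vector $e=\sum_lb_lc^l\in(C')^s$.

Write $e_j=\sum_hn_{jh}\beta_h$, with integers $n_{jh}$ and with $\beta_h\in C'$ independent over $\Q$. Then $\sum_h\beta_h\,\dd F_h/F_h=0$, where $F_h=\prod_jf_j^{n_{jh}}$. By \cite[Proposition 4]{Rosenlicht}, a relation of this form in $\Omega_{K/C'}$, with $\Q$-independent coefficients in $C'$, forces every $F_h$ to be algebraic over $C'$. Thus $F_h\in C'$. The hypothesis on the $f_j$ gives $n_{jh}=0$ for all $j$ and $h$, contrary to $e\ne0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alternate}]
Enlarge $I$ to exactly $2m-1$ elements. By Descartes' rule of signs, a nonzero polynomial with exponents in $I$ has at most $2m-2$ positive roots. So $\det(x_i^e)_{e\in I,\,i<2m}$ does not vanish on the connected set $0<x_1<\cdots<x_{2m-1}$. All maximal minors of $(\theta_i^e)_{e\in I,\,i\le2m}$ are therefore nonzero and of one sign. By Cramer's rule this matrix has a kernel vector $((-1)^ib_i)_i$ with all $b_i>0$. The row $e=0$ shows that the odd and the even $b_i$ have equal sums, and we rescale these sums to one.
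\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:band}]
Choose $\beta\in(\alpha,1)$ and put $\varepsilon_j=cj^{-1/\beta}$, with $c>0$ so small that $2\sum_j\varepsilon_j<1$. Let $Z=\sum_j(U_j+U_j')$, where the $U_j,U_j'$ are independent and uniform on $[-\varepsilon_j,\varepsilon_j]$. The characteristic function of $Z$ is
\[
F(x)=\prod_{j\ge1}\Bigl(\frac{\sin\varepsilon_jx}{\varepsilon_jx}\Bigr)^2\ge0 .
\]
All factors are at most $1$, and those with $j\le(c|x|/e)^\beta$ are at most $e^{-2}$. Hence $F(x)\le\exp\bigl(2-2(c|x|/e)^\beta\bigr)$. So $f=F/\int F$ is a density with law in $\mathcal T_\alpha$. By Fourier inversion its characteristic function is proportional to the continuous density of $Z$, which vanishes outside $(-1,1)$.
\end{proof}

\end{document}
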